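# The Star Number Characterizes Communication-Efficient Agnostic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several players hold parts of an arbitrarily labeled sample. They must agree on a classifier that makes no more mistakes than the best member of a given class. Known protocols achieve polylogarithmic communication for infinite classes only when the sample is nearly realizable. Filmus, Mehalel and Moran asked which classes need no such promise, and whether any infinite class is among them. In this paper, we show that these are exactly the classes of finite star number, which include thresholds. For every other class, the communication must grow linearly with the optimal number of mistakes. More precisely, for a class with star number $s$ and factorization norm $\gamma$ on a finite domain, the two-player cost lies between $\max\{s,\gamma\}$ and $s\gamma$, up to logarithmic terms. We also show that no infinite class is efficiently learnable by deterministic or by proper protocols. Finally, we prove that the deterministic protocol of Kane, Livni, Moran and Yehudayoff has the optimal exponent in the excess error, which answers a question of theirs.

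## I. Introduction

Training data are often spread over several devices, and the number of bits exchanged is then one of the main costs of learning. When some hypothesis in a VC class fits all the data, distributed boosting finds a consistent classifier with communication polylogarithmic in the sample and domain sizes [1]–[3]. The agnostic case is less well understood. There the labels are arbitrary, and the goal is to match the number $\mathrm{OPT}$ of mistakes of the best hypothesis. Two kinds of protocols are known.

*Robust boosting:* The protocols of [1], [5] use little communication but lose a constant factor in the error. Filmus, Mehalel and Moran [4] obtain at most $\mathrm{OPT}$ mistakes, with communication proportional to $\mathrm{OPT}$. Building on [3], they show that this dependence is necessary for the class of singletons.

*Sample summaries:* Each player can instead send a small subsample that approximates its data. Kane, Livni, Moran and Yehudayoff [3] use this to reach excess error rate $\varepsilon$ with about $\varepsilon^{-2d/(d+1)}$ examples, where $d$ is the VC dimension. Their lower bound is about $1/\varepsilon$. They ask whether the upper bound is tight, and leave this open even for half-planes.

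Neither approach matches $\mathrm{OPT}$ cheaply on noisy data. Even for thresholds, the resulting cost is linear in the smaller of $\mathrm{OPT}$ and the domain size. Accordingly, [4, Section 6] asks for a characterization of the classes that can be learned efficiently with no promise on $\mathrm{OPT}$, and whether an infinite such class exists. The recent work [6] separates proper from improper agnostic learning, but it concerns distance-weighted communication at constant accuracy.

**Contributions.** We answer both questions of [4]. A class is efficiently learnable with no promise if and only if its *star number* is finite. This parameter was introduced by Hanneke and Yang [7] to characterize active learning. We also determine the two-player cost of every finite class up to a quadratic gap and logarithmic terms. We then show that both randomness and improper outputs are necessary, and settle the question of [3].

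Our protocol repeatedly sketches the data on the region where the nearly optimal hypotheses disagree. If a vector of small $\ell_1$ norm explains the sketch, the players halve their uncertainty about the best hypothesis. If no such vector exists, duality gives a classifier that is at least as good as the whole class.

Several ingredients have precedents. The minimax classifier under correlation constraints is due to Balsubramani and Freund [8]. Factorizations were used for locally private agnostic learning in [9], and our recovery step is a standard compressed sensing estimate [10]. Our bound on the factorization norm is a quantitative relative of a decomposition theorem of Atminas [11], and we prove it directly. The converse uses a communication problem from [12], as do the sparse recovery bounds of [13], together with a singular value selection similar to that of [14].

## II. Problem setup

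We follow the model of [4]. The letters $c,C$ denote positive universal constants that may change from line to line.

**Data.** Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ be a class and let $U\subseteq\mathcal X$ be a known set of $n\ge2$ points. Write $H$ for the restriction of $\mathcal H$ to $U$, and $N=|H|$. We assume $N\ge2$, since otherwise there is nothing to learn.

A sample $S$ of at most $m\ge2$ examples from $U\times\{\pm1\}$ is split arbitrarily among $k\ge2$ players. Let $\mu_j(x)$ be the number of copies of $(x,+1)$ minus the number of copies of $(x,-1)$ held by player $j$, and let $\mu=\sum_j\mu_j$. A classifier $h\in\{\pm1\}^U$ makes
$$E_S(h)=\tfrac12\big(|S|-\langle\mu,h\rangle\big)\tag{1}$$
mistakes. We set $\mathrm{OPT}=\min_{f\in H}E_S(f)$ and $M=\max_{f\in H}\langle\mu,f\rangle$.

**Protocols.** The players exchange bits with a center that has no data. The output $h$ is determined by the messages and the random coins, and is known to everyone. A protocol *learns* $H$ if, on every input, $E_S(h)\le\mathrm{OPT}$ with probability at least $2/3$. It is *proper* if its output always lies in $H$.

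Let $\mathrm{Com}(H,k,m)$ be the least worst-case number of bits of a protocol that learns $H$. We allow shared randomness. There are at most $(2nk+1)^m$ inputs, so Newman's theorem [15] removes this assumption at a cost of $O(\log(kmn))$ bits per player.

The class $\mathcal H$ is *efficiently learnable* if, for all $U$, $k$ and $m$, the cost is bounded by a polynomial in $k$, $\log n$ and $\log m$. The polynomial may depend on $\mathcal H$.

**Star number.** Points $x_1,\dots,x_t$ form a *star* if there are $f_0,\dots,f_t$ in the class such that, for $i,j\in[t]$, we have $f_i(x_j)\ne f_0(x_j)$ exactly when $i=j$. The star number is the supremum of the sizes of stars. It is at least the VC dimension. It equals $2$ for thresholds, is $O(1/w)$ for subintervals of $[0,1]$ of length at least $w$, and is infinite for singletons [7].

**Factorization norm.** For a real matrix $Z$, let $\gamma_2(Z)$ be the least $\gamma$ such that $Z(u,x)=\langle a_u,v_x\rangle$ for vectors with $\|a_u\|\le\gamma$ and $\|v_x\|\le1$. Unmarked norms are Euclidean. The function $\gamma_2$ is a norm, and on a block-diagonal matrix it equals the maximum over the blocks.

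We view $H$ as an $N\times n$ sign matrix, so that $1\le\gamma_2(H)\le\sqrt n$. By duality [16],
$$\gamma_2(H)=\max_{\lambda,\pi}\big\|\operatorname{diag}(\sqrt\lambda)\,H\operatorname{diag}(\sqrt\pi)\big\|_{\mathrm{tr}},\tag{2}$$
where $\lambda$ and $\pi$ range over distributions on $H$ and $U$, and $\|\cdot\|_{\mathrm{tr}}$ is the sum of the singular values.

## III. Randomized protocols

Our main result is the following characterization.

**Theorem 1.** *A class $\mathcal H$ is efficiently learnable if and only if its star number is finite. More precisely:*

**i. [Finite star number]** *If the star number is $s<\infty$, there is a constant $C_s$ such that for all $U,k,m$,*
$$\mathrm{Com}(H,k,m)\le C_s\,k\log^4(kmn).$$

**ii. [Infinite star number]** *Otherwise, for every large $t$ there is a set $U$ of $t$ points with $\mathrm{Com}(H,2,2t)\ge ct$.*

It follows from bounds that hold for each finite class.

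**Theorem 2.** *Let $H$ have star number $s$. Put $\gamma=\gamma_2(H)$ and $\ell=\ln(kmnN)$.*

**i. [Achievability]** $\mathrm{Com}(H,k,m)\le C\,k\,s\,\gamma\,\ell^3$.

**ii. [Converse]** *If $m\ge4n^3$, then*
$$\mathrm{Com}(H,k,m)\ge c\max\Big\{s,\frac{\gamma}{\ln n}\Big\}-C\ln n .$$
*The bound in terms of $s$ needs only $m\ge2s$.*

**iii. [Structure]** $\gamma\le3\,(6s+6)^{2s+2}\,(1+\log_2n)$.

Both theorems are proved in Section V. We first discuss some consequences.

First, the hard samples in Theorem 1 have $\mathrm{OPT}\le2t$. So for each VC class, the linear dependence on $\mathrm{OPT}$ in [4] is either necessary or can be removed entirely.

Second, Theorem 2 also covers classes that vary with $n$. Suppose that $k$, $\log m$ and $\log N$ are polylogarithmic in $n$, and $m\ge4n^3$. Then the cost is polylogarithmic if and only if both $s$ and $\gamma$ are.

Third, parts i and ii match for two players, up to logarithmic terms, whenever one of $s$ and $\gamma$ is polylogarithmic. For example, parities on $\{0,1\}^d$ have $s=d$ and $\gamma=2^{d/2}$. Their cost for $m=4n^3$ is therefore $2^{d/2}$, up to factors polynomial in $d$. In particular, $C_s$ must grow exponentially with $s$. We do not close the gap between $\max\{s,\gamma\}$ and $s\gamma$ when both are large.

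## IV. Deterministic and proper protocols

The protocol behind Theorem 2 is randomized and improper. The next result shows that neither feature can be dropped.

Its last part uses the two-player deterministic model of [3]. In that model a message is a bit or an example from the sender's sample, and each costs one unit. The requirement is $E_S(h)\le\mathrm{OPT}+\varepsilon|S|$. A *lower halfspace* in $\mathbb R^d$ is the set of points on or below the graph of an affine function of the first $d-1$ coordinates. These sets form a class of VC dimension $d$.

**Theorem 3.**

**i. [Deterministic protocols]** *Let $r$ be the affine dimension of $H\subset\mathbb R^U$. The deterministic cost of learning $H$ is at most $Ckr\log m$, and it is at least $r$ when $m\ge2r$. Only finite classes are efficiently learnable by deterministic protocols.*

**ii. [Proper protocols]** *Only finite classes are efficiently learnable by proper protocols, even randomized ones.*

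**iii. [Positive excess error]** *Fix $d\ge2$. In the model of [3], learning lower halfspaces or all halfspaces in $\mathbb R^d$ costs*
$$\Omega_d\big(\varepsilon^{-2d/(d+1)}/\log(1/\varepsilon)\big)$$
*on samples of size polynomial in $1/\varepsilon$.*

The theorem is proved in Section VI. Part iii matches the upper bound $\tilde O_d(\varepsilon^{-2d/(d+1)}+\log|S|)$ of [3, Theorem 4] for classes of VC dimension $d$. That upper bound extends to all halfspaces in $\mathbb R^d$: run the protocol for lower halfspaces and for their complements, and keep the better output. The exponent for half-planes is thus $4/3$.

## V. Proof of Theorems 1 and 2

Theorem 1 follows from Theorem 2. Restriction to $U$ does not increase the star number, and Sauer's lemma gives $\ln N\le s\ln(n+1)$. Hence parts i and iii give the upper bound. For the lower bound, take $U$ to be a star of size $t$ and apply part ii. We now prove Theorem 2.

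### Part i

Fix a factorization $f(x)=\langle a_f,v_x\rangle$ in $\mathbb R^n$ with $\|a_f\|\le\gamma$ and $\|v_x\|\le1$. Let $f^*\in H$ attain $M$. Set
$$\tau=\frac1{100n},\qquad b=\lceil64\,C_1^2\,s\gamma\ell\rceil,$$
where $C_1\ge1$ is the universal constant in (4) and (6) below.

To *query* a public vector $g\in\mathbb R^U$, each player $j$ sends $\langle\mu_j,g\rangle$ rounded to a multiple of $\tau/k$, and the center broadcasts the sum. This answer is within $\tau$ of $\langle\mu,g\rangle$. The protocol communicates only through queries, so everything computed from the answers and the shared randomness is public.

The protocol runs in stages. It maintains a public set $V\subseteq H$ and a number $\delta$ such that
$$f^*\in V\quad\text{and}\quad\langle\mu,f\rangle\ge M-\delta\ \text{ for all }f\in V.\tag{3}$$
Initially $V=H$ and $\delta=2m$. If $\delta<2$, every member of $V$ is optimal by (1), and the protocol outputs one of them. Otherwise it runs the following stage.

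*Step 1: covering the disagreement region.* Pick $f_0\in V$. Let $D_f=\{x:f(x)\ne f_0(x)\}$ and $Y=\bigcup_{f\in V}D_f$. Choose an inclusion-minimal family $f_1,\dots,f_p\in V$ whose sets $D_{f_i}$ cover $Y$. By minimality, each of these sets contains a point that lies in none of the others. These points form a star, so $p\le s$. Query $f_0,\dots,f_p$.

*Step 2: the test.* Let $B$ be the matrix whose column $x$ is $v_x$ for $x\in Y$ and zero otherwise. Put $w=B\mu$ and $R=2s\delta$. Draw a shared $b\times n$ matrix $G$ with independent standard Gaussian entries, and query the rows of $GB$. The vector $y$ of answers satisfies $\|y-Gw\|_\infty\le\tau$.

Test whether there is a vector $\hat\nu$ with
$$\|\hat\nu\|_1\le R\quad\text{and}\quad\|y-GB\hat\nu\|_\infty\le\tau .$$
If there is none, go to Step 3. Otherwise choose one and go to Step 4.

*Step 3: the improper exit.* Let $\mathcal K$ be the set of all $\nu\in\mathbb R^U$ with $\|\nu\|_1\le m$ that reproduce every answer of Steps 1 and 2 to within $\tau$. This set is public, convex and compact, and it contains $\mu$.

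We show that $\|\nu\|_1\ge M$ for all $\nu\in\mathcal K$. Suppose that some $\nu\in\mathcal K$ has $\|\nu\|_1<M$. The function $(f_0+f_i)/2$ vanishes on $D_{f_i}$ and has absolute value one elsewhere. Using (3), we get
$$M-\delta-2\tau\le\Big\langle\nu,\frac{f_0+f_i}2\Big\rangle\le\|\nu\|_1-\|\nu\mathbf 1_{D_{f_i}}\|_1 .$$
Thus $\|\nu\mathbf 1_{D_{f_i}}\|_1\le2\delta$ for each $i$, and so $\|\nu\mathbf 1_Y\|_1\le R$. Since $B(\nu\mathbf 1_Y)=B\nu$, the vector $\nu\mathbf 1_Y$ passes the test. This is a contradiction.

The minimax theorem now gives
$$\max_{\bar h\in[-1,1]^U}\ \min_{\nu\in\mathcal K}\langle\nu,\bar h\rangle=\min_{\nu\in\mathcal K}\|\nu\|_1\ge M .$$
A maximizer $\bar h$ is public and satisfies $\langle\mu,\bar h\rangle\ge M$.

It remains to round $\bar h$. It is the mean of $\operatorname{sign}(\bar h-\theta)$ for $\theta$ uniform on $[-1,1]$. Hence it is a public convex combination of at most $n+1$ classifiers. Split this list into two halves, query the two renormalized combinations, and keep the half with the larger answer. One of the halves has correlation with $\mu$ at least that of the whole, so this loses at most $2\tau$.

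After $\lceil\log_2(n+1)\rceil$ repetitions, a single classifier $h$ remains, and $\langle\mu,h\rangle>M-2$. By (1), $E_S(h)\le\mathrm{OPT}$. The protocol outputs $h$ and stops.

*Step 4: halving $\delta$.* We claim that with probability at least $1-2e^{-4\ell}$ over $G$,
$$\|G(w-B\nu)\|\ge\tfrac12\sqrt b\,\|w-B\nu\|-C_1R\sqrt\ell\quad\text{whenever }\|\nu\|_1\le R.\tag{4}$$
This is proved in the Appendix. Let $z=w-B\hat\nu$. The test gives $\|Gz\|\le2\tau\sqrt b$, so (4) implies
$$\|z\|\le4\tau+2C_1R\sqrt{\ell/b}.\tag{5}$$

Draw an independent copy $G'$ of $G$ and query the rows of $G'B$, obtaining $y'$. For $f\in V$, define the public estimate
$$\hat M(f)=\langle a_f,B\hat\nu\rangle+\frac1b\big\langle G'a_f,\;y'-G'B\hat\nu\big\rangle .$$
The vector $z$ is independent of $G'$. As shown in the Appendix, with probability at least $1-e^{-4\ell}$, every $f\in V$ satisfies
$$\Big|\frac1b\langle G'a_f,G'z\rangle-\langle a_f,z\rangle\Big|\le C_1\gamma\|z\|\sqrt{\frac\ell b},\qquad\|G'a_f\|\le2\gamma\sqrt b.\tag{6}$$
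We have $y'-G'B\hat\nu=G'z+(y'-G'w)$, and the last term has norm at most $\tau\sqrt b$. Combining (5) and (6) gives
$$|\hat M(f)-\langle a_f,w\rangle|\le C_1\gamma\|z\|\sqrt{\frac\ell b}+2\gamma\tau\le6\gamma\tau+\frac{4C_1^2s\gamma\ell}{b}\,\delta\le\frac\delta8 .$$
The last step uses $\gamma\le\sqrt n$, $\delta\ge2$ and the choice of $b$.

All members of $V$ agree outside $Y$. Hence $\langle\mu,f\rangle-\langle a_f,w\rangle$ does not depend on $f\in V$. Replace $V$ by
$$\Big\{f\in V:\hat M(f)\ge\max_{f'\in V}\hat M(f')-\delta/4\Big\}.$$
This set contains $f^*$, and each of its members has $\langle\mu,f\rangle\ge M-\delta/2$. So (3) holds with $\delta/2$, and the next stage begins.

*Error and cost.* There are at most $1+\log_2m$ stages. The probability that (4) or (6) ever fails is therefore below $1/100$.

The total number of queries is $O(s\gamma\ell^2)$. Each reported value is either bounded by $m$ or is a centered Gaussian with standard deviation at most $m$. So a query costs $O(k\ell)$ bits in expectation. Abort the protocol if its cost exceeds $100$ times the resulting bound on the expectation. By Markov's inequality, this adds at most $1/100$ to the error probability. ∎

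### Part ii

It suffices to consider two players, Alice and Bob, since the others may be given no data.

*The bound in terms of $s$.* We use the reduction of [3], [4]. Let $x_1,\dots,x_s$ be a star with hypotheses $f_0,\dots,f_s$. A player who holds a subset of $[s]$ labels $x_i$ by $-f_0(x_i)$ if $i$ is in the subset, and by $f_0(x_i)$ otherwise.

If the two subsets are disjoint, then $\mu(x_i)f_0(x_i)\ge0$ for all $i$, so no classifier makes fewer mistakes than $f_0$. If both contain $i$, then $f_i$ makes fewer mistakes than $f_0$. Comparing $E_S(h)$ with $E_S(f_0)$ thus decides disjointness with $O(\log n)$ further bits. Randomized protocols for disjointness need $\Omega(s)$ bits [17].

*The bound in terms of $\gamma$.* We use the following result of [12]. Alice and Bob hold $u,u'\in\{0,\dots,\theta\}^p$, where $\theta\ge2$. Distinguishing $\|u-u'\|_\infty\le1$ from $\|u-u'\|_\infty=\theta$ with error at most $1/10$ requires $\Omega(p/\theta^2)$ bits.

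The next lemma turns a learner into a protocol for this problem. It rests on the fact that a protocol with few possible outputs cannot fit random signs.

**Lemma 1.** *Suppose that a protocol learns $H$ with $T$ bits on samples of size at most $4n^3$. Suppose that for each fixing of its coins it has at most $e^q$ possible outputs, where $q\ge1$. Let $p\le n$ and $0<\kappa\le1$, and let $z_1,\dots,z_p\in\mathbb R^U$ satisfy:*

*a) $\|z_i\|_1\le1$ for all $i$;*

*b) $\sum_i\langle z_i,h\rangle^2\le1$ for every possible output $h$;*

*c) for each $i$, some $f_i\in H$ has $|\langle z_i,f_i\rangle|\ge\kappa$.*

*Then $T+\ln n\ge c\,p\kappa^2/q$.*

*Proof.* Put $t=\sqrt{2(q+7)}$ and $\theta=\lceil(t+3)/\kappa\rceil$, so that $\theta\le C\sqrt q/\kappa$. If $\theta>n$, then $p\kappa^2/q$ is bounded by a constant and the conclusion is immediate. Assume $\theta\le n$.

Draw shared uniform signs $\sigma_1,\dots,\sigma_p$. Alice rounds the vector $n\sum_i\sigma_iu_iz_i$ to the nearest integer vector, and Bob does the same with $-n\sum_i\sigma_iu_i'z_i$. They use these as $\mu_1$ and $\mu_2$. By a), the corresponding sample has size at most $4n^3$. For every classifier $h$,
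$$\big|\langle\mu,h\rangle-n\Phi(h)\big|\le n,\qquad\text{where }\ \Phi(h)=\sum_i\sigma_i(u_i-u_i')\langle z_i,h\rangle .$$
The players run the learner and compute $\langle\mu,h\rangle$ for its output, using $O(\log n)$ further bits. They accept if this value is at least $n(t+2)$.

Suppose that $\|u-u'\|_\infty\le1$, and fix the learner's coins. By b), Hoeffding's inequality and a union bound, some possible output has $\Phi(h)>t$ with probability at most $e^{q-t^2/2}=e^{-7}$. So the players accept with probability at most $e^{-7}$.

Suppose instead that $|u_j-u_j'|=\theta$. The $j$-th term of $\Phi(f_j)$ is at least $\theta\kappa$ with probability $1/2$. Independently, the sum of the other terms is nonnegative with probability at least $1/2$. When both events occur, $M\ge n(t+2)$. So the players accept with probability at least $\frac14\cdot\frac23=\frac16$.

Run twenty independent trials and accept if any trial accepts. The error is then below $1/10$. Hence $20(T+C\log n)\ge cp/\theta^2$, which proves the lemma. ∎

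We now construct the vectors $z_i$. Let $\lambda,\pi$ attain the maximum in (2), and let $\zeta_1\ge\zeta_2\ge\cdots$ be the singular values of the matrix there. Put $L=1+\ln n$. Since $\sum_{j\le n}\zeta_j=\gamma$ and $\sum_{j\le n}1/j\le L$, some $r\le n$ has $\zeta_r\ge\gamma/(rL)$.

Write $\tilde f(x)=\sqrt{\pi(x)}f(x)$, which is a unit vector. The matrix $\sum_f\lambda(f)\tilde f\tilde f^{\top}$ has eigenvalues $\zeta_j^2$. So for every subspace $W$ of dimension at most $r/2$,
$$\sum_f\lambda(f)\operatorname{dist}(\tilde f,W)^2\ge\sum_{j>\dim W}\zeta_j^2\ge\frac r2\,\zeta_r^2\ge\kappa^2,\qquad\kappa:=\frac{\gamma}{L\sqrt{2r}} .$$
We can therefore choose $p=\lfloor r/2\rfloor+1$ hypotheses $f_i$ in turn, each with $\tilde f_i$ at distance at least $\kappa$ from the span of the earlier ones. Gram–Schmidt gives orthonormal vectors $e_1,\dots,e_p$ with $\langle e_i,\tilde f_i\rangle\ge\kappa$. In particular, $\kappa\le1$.

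Set $z_i(x)=\sqrt{\pi(x)}\,e_i(x)$. Condition a) follows from the Cauchy–Schwarz inequality, b) holds for all classifiers by Bessel's inequality, and c) holds by construction. With its coins fixed, a $T$-bit protocol has at most $2^T$ outputs. Lemma 1 with $q=T+1$ gives
$$(T+\ln n)(T+1)\ge c\,p\kappa^2\ge\frac{c\,\gamma^2}{4L^2},$$
which is the claimed bound. ∎

### Part iii

For a $0/1$ matrix $Z$, let $\alpha(Z)$ be the largest size of an identity submatrix, up to permutations of rows and columns. Let $\beta(Z)=\alpha(\mathbf 1-Z)$, where $\mathbf 1$ is the all-ones matrix. We show by induction on $t\ge1$ that if $Z$ has at most $n$ columns and $\alpha(Z)+\beta(Z)\le t$, then
$$\gamma_2(Z)\le(3t)^t(1+\log_2n).\tag{7}$$

This implies part iii. Indeed, take $Z=(H+\mathbf 1)/2$. An identity submatrix of size $j$ in $Z$ or in $\mathbf 1-Z$ gives a star of size $j-1$: use its first row as $f_0$ and discard its first column. Hence $\alpha(Z)+\beta(Z)\le2s+2$, and $\gamma\le2\gamma_2(Z)+1$.

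If $t=1$, then $Z$ is constant and (7) holds. For $t\ge2$ we use two facts.

- *Covering.* Suppose that each row in a set $P$ has a $1$ in some column of a set $Q$. Then at most $t$ columns of $Q$ already have this property, because a minimal such set yields an identity submatrix. The same holds with $0$ in place of $1$, and with rows and columns exchanged.
- *Prefixes.* If all rows of a matrix are indicators of prefixes in one ordering of the columns, its $\gamma_2$ norm is at most $1+\log_2n$. Indeed, each prefix is a disjoint union of at most that many dyadic intervals of length at most $n$, and each column lies in at most that many of them.

*Layers.* Form a directed bipartite graph on the rows and columns. It has the arc $u\to x$ if $Z(u,x)=1$, and the arc $x\to u$ otherwise.

Among the remaining rows, choose a row $u_0$ with the fewest ones in the remaining columns. Run a breadth-first search from $u_0$ in the remaining graph, obtaining layers $L_0=\{u_0\},L_1,L_2,\dots$. Even layers consist of rows and odd layers of columns. Append these layers to a list, delete their vertices, and repeat. When no rows remain, put any remaining columns in one last layer.

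Let $Z_0(u,x)=1$ if $x$ lies in an earlier layer of the list than $u$, and $Z_0(u,x)=0$ otherwise. By the second fact, $\gamma_2(Z_0)\le1+\log_2n$.

An arc can point forward in the list only from $L_i$ to $L_{i+1}$ within one search. Hence $Z-Z_0$ is supported on the blocks formed by such pairs of layers. It equals $Z$ on the blocks with even $i$, and $-(\mathbf 1-Z)$ on those with odd $i$. Blocks of the same parity share no rows or columns.

*Splitting the blocks.* A block with $i=0$ has one row, so its $\gamma_2$ norm is at most one. We split each other block into at most $t$ submatrices with $\alpha+\beta\le t-1$.

- *Even $i\ge2$.* Each row of $L_i$ has a $0$ in a column of $L_{i-1}$. By covering, split $L_i$ into at most $t$ groups $P$, each with a column $x\in L_{i-1}$ that is zero on $P$. Some $u\in L_{i-2}$ has $Z(u,x)=1$, and this row is zero on $L_{i+1}$. So $(u,x)$ enlarges every identity submatrix of $Z$ inside $P\times L_{i+1}$. Thus $\alpha$ is smaller on that submatrix.
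- *Odd $i\ge3$.* Split $L_i$ into at most $t$ groups $Q$, each with a row $u\in L_{i-1}$ that is one on $Q$. Some $x\in L_{i-2}$ has $Z(u,x)=0$, and this column is one on $L_{i+1}$. So $(u,x)$ enlarges every identity submatrix of $\mathbf 1-Z$ inside $L_{i+1}\times Q$. Thus $\beta$ is smaller there.
- *$i=1$.* The row $u_0$ is one on $L_1$ and zero on the other remaining columns. Each row of $L_2$ has a zero in $L_1$. By the choice of $u_0$, it therefore has a one in a column where $u_0$ is zero. Split $L_2$ into at most $t$ groups $P$, each with a column $x$ that is one on $P$ and has $Z(u_0,x)=0$. Then $(u_0,x)$ enlarges every identity submatrix of $\mathbf 1-Z$ inside $P\times L_1$. Thus $\beta$ is smaller there.

The sum $\alpha+\beta$ is unchanged by complementation, so the induction hypothesis applies to these pieces and to their complements. Adding the bounds for $Z_0$ and for the two block-diagonal parts gives
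$$\gamma_2(Z)\le\big(1+2t\,(3t)^{t-1}\big)(1+\log_2n),$$
which proves (7). ∎

## VI. Proof of Theorem 3

Parts i and iii use the same fooling set argument. For $z\in\mathbb R^U$, define
$$\operatorname{osc}(z)=\max_{f\in H}\langle z,f\rangle-\min_{f\in H}\langle z,f\rangle .$$
Consider a deterministic two-player protocol that always makes at most $\mathrm{OPT}+\Delta$ mistakes. Suppose that the inputs $(\mu_1,\mu_2)=(z,-z)$ and $(z',-z')$ produce the same transcript. By the rectangle property, $(z,-z')$ and $(z',-z)$ produce it too, and so they have the same output $h$. By (1),
$$\max_f\langle z-z',f\rangle-2\Delta\le\langle z-z',h\rangle\le\min_f\langle z-z',f\rangle+2\Delta .$$
Therefore
$$\operatorname{osc}(z-z')>4\Delta\ \Longrightarrow\ (z,-z)\text{ and }(z',-z')\text{ have different transcripts.}\tag{8}$$

**Part i.** For the upper bound, the players report their numbers of mistakes for $r+1$ hypotheses that span $H$ affinely. The totals determine $E_S(f)$ for every $f\in H$.

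For the lower bound, choose $r$ points on which the differences $f-f'$ span $\mathbb R^r$. Any two distinct sign vectors $z,z'$ on these points have $\operatorname{osc}(z-z')>0$. By (8) with $\Delta=0$, there are at least $2^r$ transcripts.

A hypothesis in $H$ is determined by its values on these $r$ points, so $N\le2^r$. For an infinite class, $r$ is therefore unbounded as $U$ varies. Restricting to the $r$ chosen points gives instances with $n=r$, $m=2r$ and cost at least $n$. ∎

**Part ii.** Let $\mathcal H$ be infinite. By Theorem 1, we may assume that its VC dimension $d$ is finite. For every even $n$, we can choose $n$ points such that any two receive different labels from some hypothesis. Otherwise the class would be finite.

By the theorem of Chazelle and Welzl [18], there is $\eta>0$ depending only on $\mathcal H$ with the following property. These points have a perfect matching $\{x_i,x_i'\}_{i\le n/2}$ such that each hypothesis separates at most $\chi=O(n^{1-\eta})$ of the pairs.

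Put $z_i=(\mathbf 1_{x_i}-\mathbf 1_{x_i'})/(2\sqrt\chi)$. For a proper protocol, the conditions of Lemma 1 hold with $p=n/2$, $\kappa=\chi^{-1/2}$ and $q=1+d\ln(n+1)$. On samples of size at most $4n^3$, the cost is thus $\Omega(n^\eta/\log n)$. ∎

**Part iii.** We use Alexander's discrepancy theorem [19]; see also [20]. Suppose that $p$ points in $\mathbb R^d$ have a ratio of largest to smallest distance of at most $Ap^{1/d}$. Then for every $\pm1$ coloring, the sum of the colors in some halfspace has absolute value at least $c_{d,A}\,p^{1/2-1/(2d)}$.

Let $U$ be a cubic grid with an even number $n$ of points. By the Gilbert–Varshamov argument, there are $2^{\Omega(n)}$ sign vectors on $U$ with sum zero and pairwise Hamming distance at least $n/4$.

For two of them, $(z-z')/2$ is a coloring with sum zero of at least $n/4$ grid points. Alexander's theorem applies with $A$ depending only on $d$. Since the colors sum to zero, we may perturb and complement the resulting halfspace to make it a lower halfspace. A lower halfspace that misses $U$ has correlation zero with $z-z'$. Hence, for either class in the statement,
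$$\operatorname{osc}(z-z')\ge c_d\,n^{1/2-1/(2d)} .$$

The samples have size $2n$, so $\Delta=2\varepsilon n$. For small $\varepsilon$, the condition in (8) then holds for some grid with $n=\Theta_d(\varepsilon^{-2d/(d+1)})$. So there are $2^{\Omega(n)}$ transcripts. On these inputs, each message takes at most $2n+2$ values. Some transcript therefore has length $\Omega(n/\log n)$. ∎

## Appendix: Proof of the claims (4) and (6)

We show that both claims hold for a sufficiently large universal constant $C_1$, provided that $b\ge C_1^2\ell$.

For (4), we use the matrix deviation inequality [10]. Let $\mathcal T\subset\mathbb R^n$ be bounded, let $\xi$ be a standard Gaussian vector, and let $u\ge1$. With probability at least $1-2e^{-u^2}$,
$$\sup_{z\in\mathcal T}\big|\|Gz\|-\sqrt b\,\|z\|\big|\le C\Big(\mathbb E\sup_{z\in\mathcal T}\langle\xi,z\rangle+u\sup_{z\in\mathcal T}\|z\|\Big).$$

Take $u=2\sqrt\ell$ and $\mathcal T=\{w-B\nu:\|\nu\|_1\le R\}$. This set is determined before $G$ is drawn. Let $z_0$ be a shortest vector in $\mathcal T$. The columns of $B$ have norm at most one, so
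$$\mathbb E\sup_{z\in\mathcal T}\langle\xi,z\rangle\le R\sqrt{2\ln(2n)},\qquad\sup_{z\in\mathcal T}\|z\|\le\|z_0\|+2R .$$
Hence, for a universal constant $C'$ and all $z\in\mathcal T$,
$$\|Gz\|\ge\sqrt b\,\|z\|-C'\sqrt\ell\,(R+\|z_0\|)\ge\big(\sqrt b-C'\sqrt\ell\big)\|z\|-C'R\sqrt\ell .$$
This gives (4) when $C_1\ge2C'$.

For (6), fix vectors $a$ and $z$. The product $\langle\xi,a\rangle\langle\xi,z\rangle$ has mean $\langle a,z\rangle$ and subexponential norm at most $C\|a\|\|z\|$. Since $b\ge\ell$, Bernstein's inequality gives a universal constant $C''$ such that
$$\Pr\left(\Big|\frac1b\langle G'a,G'z\rangle-\langle a,z\rangle\Big|>C''\|a\|\|z\|\sqrt{\ell/b}\right)\le e^{-6\ell}.$$
Apply this to the pairs $(a_f,z)$ and $(a_f,a_f)$ for $f\in V$. There are at most $2N\le e^{2\ell}$ such pairs, so a union bound gives (6) when $C_1\ge C''$. ∎
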